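\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Prediction with Combinatorial Payoffs:\\
the Price of Black-Box Access is $\sqrt{\log\log n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
We study prediction with $n$ experts and a general payoff, as formulated by
Drenska and Kohn, and ask how close to minimax a player can come when she can
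only query the payoff and its gradient. Suppose first that the payoff is the
regret to the best member of an arbitrary family of equal-sized sets of
experts. For horizons $T$ at least of order $\log n\log\log n$, we give a
formula for the value of the game that is accurate to a factor
$O(\sqrt{\log\log n})$, and a single polynomial-time player whose regret is
within that factor of minimax for every family. We then show that the factor
is optimal. For large $n$ and $\log_2n\le T\le 2^{n^{1/7}}$, every player
making at most $2^{n^{1/7}}$ queries loses a factor of order
$\sqrt{\log\log n}$ on some family. For general convex payoffs, under the same
conditions, the loss is at least of order $\sqrt{\log n/\log\log n}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

In prediction with expert advice, a player repeatedly distributes her trust
among $n$ experts while an adversarial market decides which of them are right.
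At the end she is charged a function $\varphi$ of her regrets with respect to
the individual experts. The classical choice is $\varphi(x)=\max_i x_i$.
Drenska and Kohn \cite{DK} allowed a broad class of payoffs. They showed that
the rescaled value of the game converges to the solution of a nonlinear PDE,
and derived formally that the player should use the gradient of this solution
as her mixed strategy. This answer is tailored to the payoff, but it requires
solving an equation in $n$ variables. We ask how much of it survives when the
computation must be feasible. Can one procedure, given any payoff, play almost
as well as the minimax strategy for that payoff?

We consider payoffs $\varphi(x)=\max_{k\in K}\langle k,x\rangle$, where $K$ is
a finite set of mixtures of experts. The main case is that of
\emph{combinatorial payoffs}, for which the elements of $K$ are the uniform
distributions on the members of a family $\cS$ of sets of equal size. Spanning
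trees, perfect matchings and paths in a layered network are examples. The
family may be exponentially large, so the player is given a black box which
returns the best element of $K$ for any vector of gains she proposes.

We determine the cost of this restriction up to a universal constant. Let $I$
be the Gaussian isoperimetric function, let $d$ be the size of the sets, and
put
\[
\Gamma=\frac1d\,\max_{p\in\conv\cS}\ \sum_{i=1}^n I(p_i).
\]
For $T$ at least of order $\log n\log\log n$, the value of the $T$-round game
lies between constant multiples of $\Gamma\sqrt{T/\log\log n}$ and
$\Gamma\sqrt T$, and a polynomial-time player attains the upper bound
(Theorem \ref{thm:upper}). Conversely, for large $n$ and
$\log_2 n\le T\le2^{n^{1/7}}$, any player who makes at most $2^{n^{1/7}}$
queries has, on some family, regret at least of order $\sqrt{\log\log n}$ times
the value (Theorem \ref{thm:lower}). If $K$ may be any finite set of mixtures,
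this lower bound rises to $\sqrt{\log n/\log\log n}$
(Theorem \ref{thm:general}). The lower bounds count queries only. They need no
complexity assumption, and they say nothing about a player who can read a
description of $K$.

The analysis has three parts. The player comes from an explicit supersolution
of the PDE, built from solutions of the one-dimensional heat equation. The
market that nearly matches her samples sets at random and runs a tournament
among them, in about $\log\log n$ phases. For the query lower bound we build a
family in which all these phases can run at the same time, but only along one
sequence of outcomes. Decoy sets hide that sequence from the black box. A
player who knew the whole family would face a much easier game.

We briefly review earlier work. For the classical payoff, the limiting game is
solved explicitly for at most five experts \cite{GPS,DK,BEZ,BEZ2,CD1,CD2,BEK}.
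With six or more, no adversary that always splits the ranked experts in the
same way is optimal at every state \cite{CD3}. Kobzar, Kohn and Wang \cite{KKW}
obtained bounds for every $n$ from explicit sub- and supersolutions.
Combinatorial payoffs have a long history in online learning. Kalai and Vempala
\cite{KV} gave a player that uses only an optimization oracle. Koolen, Warmuth
and Kivinen \cite{KWK} proved matching upper and lower bounds for several
particular families, and Audibert, Bubeck and Lugosi \cite{ABL} found the order
of the regret for the worst family with given parameters.

Less is known about optimality on \emph{every} decision set. Srebro, Sridharan
and Tewari \cite{SST} showed that a nearly optimal regularizer always exists.
For centrally symmetric decision and loss sets, Gatmiry, Schneider and Jegelka
\cite{GSJ} compute one that is optimal up to a constant, in time exponential in
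the dimension. Fan, Maiti, Jamieson, Ratliff and Farina \cite{Fan} proved that
exponential weights is within a factor $O(\sqrt{\log n})$ of optimal on every
combinatorial set. They bound the loss of each set rather than of each
coordinate, so their game differs from ours. In our game, the best guarantee we
know of for a polynomial-time player on all families is the factor
$O(\sqrt{\log n})$ of mirror descent, recalled in Subsection \ref{results}.
Hazan and Koren \cite{HK} proved lower bounds for learning with a best-response
oracle for an unstructured set of experts. Here the gains are linear and small
regret is easy to obtain; what is hard is to match the value of the particular
payoff. The sources of our techniques are listed in Subsection \ref{credit}.

The paper is organized as follows. Section \ref{NF} defines the game and states
the results. Section \ref{HD} derives our player heuristically from the PDE.
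Sections \ref{PL} and \ref{MK} prove the two halves of Theorem \ref{thm:upper}.
Section \ref{BB} proves the query lower bound for combinatorial payoffs, and
Section \ref{GC} treats general convex payoffs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Notation and Formulation}\label{NF}

\subsection{The Game}

Let $\Delta$ be the probability simplex in $\RR^n$ and let $K\subset\Delta$ be
finite. The payoff
\[
\varphi(x)=\max_{k\in K}\langle k,x\rangle
\]
is convex, Lipschitz and nondecreasing, and it has the translation property
$\varphi(x+c\vec1)=\varphi(x)+c$. Unlike \cite{DK}, we do not assume that
$\varphi$ is symmetric. In round $t=1,\dots,T$ the player chooses
$\alpha_t\in\Delta$ and, simultaneously, the market chooses the experts' gains
$v_t\in\{0,1\}^n$. By the translation property, the payoff of the regret vector
is
\begin{equation}\label{regret}
\varphi\Big(\sum_{t=1}^Tv_t\Big)-\sum_{t=1}^T\langle\alpha_t,v_t\rangle .
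\end{equation}
We call this number the \emph{regret}. Its absolute value is at most $T$. The
minimax regret is $V_T=V_T(0)$, where
\begin{equation}\label{DPP}
V_0(x)=\varphi(x),\qquad
V_{r+1}(x)=\min_{\alpha\in\Delta}\ \max_{v\in\{0,1\}^n}
\big[V_r(x+v)-\langle\alpha,v\rangle\big].
\end{equation}

We identify a set of experts with its indicator vector. If $\cS$ is a family of
at least two sets, all of size $d$, and $K=\{s/d:s\in\cS\}$, we call $\varphi$
a \emph{combinatorial payoff}. The classical payoff corresponds to the family
of singletons.

\begin{definition}
A \emph{query} is a vector $y\in\RR^n$. Its answer is the lexicographically
largest $k\in K$ with $\langle k,y\rangle=\varphi(y)$. A \emph{black-box player}
knows $n$ and $T$, and also $d$ if the payoff is combinatorial. She sees the
past gains, may randomize, and may make queries before each round. She has no
other access to $K$.
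\end{definition}

Thus a query reveals the value of $\varphi$ and a subgradient. The rule for
breaking ties is fixed only for definiteness; the player of
Theorem \ref{thm:upper} works with any rule.

Let $\gamma$ and $\Phi$ be the density and the distribution function of a
standard normal variable $g$. The Gaussian isoperimetric function is
$I(p)=\gamma(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. For a combinatorial payoff we
write
\begin{equation}\label{Gamma}
P=\conv\cS,\qquad \Gamma=\frac1d\max_{p\in P}\sum_{i=1}^nI(p_i),\qquad
\Lambda=\big\lceil\log_2\log_2(8n)\big\rceil .
\end{equation}
The letters $c$ and $C$ denote positive universal constants, which may change
from line to line.

\subsection{Main Results}\label{results}

\begin{theorem}\label{thm:upper}
For every combinatorial payoff and every $T\ge\Lambda\log_2(8n)$,
\begin{equation}\label{formula}
\frac{\Gamma}{105}\sqrt{\frac T\Lambda}\ \le\ V_T\ \le\ 2\,\Gamma\sqrt T .
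\end{equation}
Moreover, there is one black-box player whose regret, for every such payoff and
horizon and every sequence of gains in $[0,1]^n$, is at most
\[
2\,\Gamma\sqrt T\le210\sqrt\Lambda\;V_T.
\]
She always plays in $\conv K$. The number of queries, arithmetic operations and
evaluations of $\Phi^{-1}$ that she uses is polynomial in $n$ and $T$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and let $\log_2n\le T\le2^{n^{1/7}}$. For every
black-box player who makes at most $2^{n^{1/7}}$ queries, there are a
combinatorial payoff and a fixed sequence of gains for which
\[
V_T\le C\Lambda\sqrt T
\qquad\text{and}\qquad
\text{her expected regret}\ \ge\ c\,\Lambda^{3/2}\sqrt T .
\]
\end{theorem}

Consider, for instance, horizons that are polynomial in $n$ and at least
$\Lambda\log_2(8n)$. The two theorems say that the best ratio of regret to
value that a polynomial-time black-box player can guarantee on all
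combinatorial payoffs is of order exactly $\sqrt{\log\log n}$. Raising the
number of queries to $2^{n^{1/7}}$ does not improve this order.

\begin{theorem}\label{thm:general}
Let $n$ be sufficiently large and let $\log_2n\le T\le2^{n^{1/7}}$. For every
black-box player who makes at most $2^{n^{1/7}}$ queries, there are a finite
set $K\subset\Delta$, of $\ell^1$ diameter between $2/n$ and $4/n$, and a fixed
sequence of gains for which
\[
V_T\le\frac Cn\sqrt{T\ln\ln n}
\qquad\text{and}\qquad
\text{her expected regret}\ \ge\ \frac cn\sqrt{T\ln n}.
\]
\end{theorem}

For comparison, if $K$ has $\ell^1$ diameter $D$, then mirror descent tuned to
$D$ has regret $O(D\sqrt{T\ln n})$ \cite{NY,SST}. A market that tosses a single
coin shows $V_T\ge cD\sqrt T$. The diameter in Theorem \ref{thm:general} is
known in advance up to a factor two. So among players who know $D$ that
accurately, no one making few queries improves on the worst-case ratio of
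mirror descent by more than a factor $O(\sqrt{\log\log n})$. We do not close
this remaining gap.

The equal sizes in Theorem \ref{thm:upper} are needed only for the translation
property. Suppose $\cS\subset\{0,1\}^n$ is any family with at least two members,
the player chooses points of $\conv\cS$, and the gains range over $[-1,1]^n$.
Replace each $s$ by $(s,\vec1-s)\in\{0,1\}^{2n}$. The new sets all have size
$n$, and gains $(a,b)\in[0,1]^{2n}$ have the same effect on the regret as the
signed gains $a-b$. Theorem \ref{thm:upper}, applied with $2n$ experts,
therefore covers this game as well.

\subsection{Basic Estimates}

The function $I$ is concave and symmetric about $1/2$, with $I'=-\Phi^{-1}$ and
$I''=-1/I$. Its maximum is $I(1/2)=(2\pi)^{-1/2}>0.398$. For $0<p\le1/2$,
\begin{equation}\label{Ibounds}
\frac p2\le I(p)\le p\sqrt{2\ln(1/p)}\le\sqrt p .
\end{equation}
The first inequality follows from concavity. For the second, note that $I(p)/p$
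is the mean of $g$ conditioned on its upper tail of probability $p$. Jensen's
inequality gives $\exp(\lambda I(p)/p)\le e^{\lambda^2/2}/p$, and we optimize
over $\lambda$. The midpoint of two distinct sets has a coordinate equal to
$1/2$, so
\begin{equation}\label{Gammalow}
d\,\Gamma\ge I(1/2).
\end{equation}

A \emph{coin} is a sequence of independent uniform signs, one for each round.
An expert \emph{follows} a coin if it gains $1$ when the sign is positive and
$0$ otherwise. Let $\mu(k,\tau)$ be the expected maximum of the sums of $2^k$
independent coins over $\tau$ rounds.

\begin{lemma}\label{walks}
For integers $1\le k\le\tau$ we have $\mu(k,\tau)\ge\sqrt{k\tau/8}$.
\end{lemma}
\begin{proof}
The sum of $2b$ independent signs has mean absolute value at least $\sqrt b$
\cite{Sz}, so $\mu(1,b)\ge\sqrt b/2$. Take $b=\lfloor\tau/k\rfloor\ge\tau/(2k)$.
Run a knockout tournament among the $2^k$ coins, deciding each of its $k$ stages
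on a fresh block of $b$ rounds. The winner's expected sum is
$k\mu(1,b)\ge\sqrt{k\tau/8}$.
\end{proof}

The next lemma is the usual minimax reduction to martingales; see \cite{AABR}.

\begin{lemma}\label{mart}
There is a martingale difference sequence $Y_1,\dots,Y_T$ in $[-1,1]^n$ such
that $V_T\le\EE\,\varphi(Y_1+\dots+Y_T)$.
\end{lemma}
\begin{proof}
By von Neumann's theorem, \eqref{DPP} can be written as
$V_{r+1}(x)=\max\,[\EE V_r(x+v)-\max_i\EE v_i]$, where the outer maximum is
over laws of $v$. Choose a maximizing law in each round, and let $\bar v_t$ be
the conditional mean of $v_t$ given the past. Since
$\max_i\bar v_{t,i}\ge\varphi(\bar v_t)$ and $\varphi$ is subadditive,
\[
V_T\le\EE\Big[\varphi\Big(\sum_tv_t\Big)-\sum_t\varphi(\bar v_t)\Big]
\le\EE\,\varphi\Big(\sum_t(v_t-\bar v_t)\Big).\qedhere
\]
\end{proof}

We also use two standard inequalities. The maximum of $M$ martingales that
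start at $0$ and have $T$ increments in $[-1,1]$ satisfies
\begin{equation}\label{maximal}
\EE\max\le\sqrt{2T\ln M}.
\end{equation}
Next, write $\avg_A y$ for the average of the coordinates of $y$ over a set $A$,
and let $\osc y=\max_iy_i-\min_iy_i$. If $A'$ is a uniformly random subset of
$A$ of size $b$, Hoeffding's inequality for sampling without replacement
\cite{Ho} gives
\begin{equation}\label{hoeff}
\EE\exp\big(\lambda(\avg_{A'}y-\avg_Ay)\big)\le
\exp\big(\lambda^2(\osc y)^2/(8b)\big)\qquad(\lambda\in\RR).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Heuristic PDE Derivation}\label{HD}

This section explains where the player and the formula come from. The proofs do
not depend on it.

\subsection{An Explicit Supersolution}

With $t$ denoting the time remaining, the equation of \cite{DK} is
\[
w_t=\frac12\max_{v\in\{0,1\}^n}\langle D^2w\cdot v,v\rangle,\qquad
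w(0,\cdot)=\varphi .
\]
The translation property gives $D^2w\cdot\vec1=0$. Substituting
$\sigma=2v-\vec1$, we obtain
\begin{equation}\label{PDE}
w_t=\frac18\max_{\sigma\in\{-1,1\}^n}\langle D^2w\cdot\sigma,\sigma\rangle .
\end{equation}
If $D^2w$ is diagonal, then all choices of $\sigma$ give the same value. Hence
\eqref{PDE} is solved by every sum $\sum_if_i(t,x_i)$ whose terms satisfy
$f_t=f''/8$. A combinatorial payoff lies below many such sums: for every
$\theta\in\RR^n$,
\[
\varphi(x)\le\varphi(\theta)+\frac1d\sum_i(x_i-\theta_i)_+ .
\]
The heat flow of $y_+$ is
$\EE(y+\frac{\sqrt t}2g)_+=\max_{0\le q\le1}[qy+\frac{\sqrt t}2I(q)]$.
We evolve the right side, minimize over $\theta$, and exchange the minimum with
the maximum over $q$. This gives the supersolution
\begin{equation}\label{W}
W(t,x)=\frac1d\max_{p\in P}\Big[\langle p,x\rangle+
\frac{\sqrt t}2\sum_iI(p_i)\Big].
\end{equation}
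Its value at the origin is $\Gamma\sqrt t/2$, and its gradient is $p/d$, where
$p$ is the maximizer. So the strategy $\alpha=\nabla W$ requires only the
maximization of a concave function over $P$.

The function $W$ depends on a random set only through the probabilities $p_i$
that it contains each expert. Experts for which $\ln(1/p_i)$ has the same order
of magnitude form one \emph{level}, and about $\log\log n$ levels matter. The
bound $W$ charges the player as if the market could exploit all levels at once.
Section \ref{MK} shows that the market can always exploit them one after
another, which costs a factor $\log\log n$ in time. Section \ref{BB} shows that
a black-box player must defend against all of them at once, even when a fully
informed player need not.

\subsection{Comparison with Earlier Work}\label{credit}

The expression \eqref{W} is the Gaussian case of a classical bound on the
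expected value of a combinatorial optimum when only the marginal laws of the
weights are known. That bound goes back to Meilijson and N\'adas \cite{MN}; see
also \cite{NST}. The link between such bounds and regularized leaders appears
in \cite{LKT}. Regularizers that behave like $p\sqrt{\ln(1/p)}$ were used for
quantile regret in \cite{Neg}, and heat potentials in \cite{KKW}. The analysis
in Section \ref{PL} follows the standard pattern for a regularized leader. The
new point in Theorem \ref{thm:upper} is that the resulting bound is nearly
attained on every family.

In Sections \ref{BB} and \ref{GC}, concealing a random part of a convex set from
an oracle is in the tradition of \cite{NY}, and the groups of experts that split
over time resemble the branching experts of \cite{Gof}. Lemma \ref{hide} uses
the $\varepsilon$-net argument of \cite{HW}. Lemma \ref{sparse} tracks the
posterior law of the winner with a Bregman divergence, as in \cite{LS}.

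%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Player's Strategy}\label{PL}

We prove the upper bound in Theorem \ref{thm:upper}. Coordinates on which all
sets agree cancel from the regret, so we discard them. The player finds them
with the queries $\pm e_i$. Let $\bar p$ be the average of the $2n$ sets that
these queries return. Each remaining coordinate of $\bar p$ lies in
$[\frac1{2n},1-\frac1{2n}]$.

We freeze the time in \eqref{W} and set
\[
G_x(p)=\langle p,x\rangle+\sqrt T\sum_iI(p_i),\qquad
\Psi(x)=\max_{p\in P}G_x(p).
\]
Let $p(x)$ be the unique maximizer. Since $I$ has infinite slope at $0$ and $1$,
comparison with points on the segment towards $\bar p$ shows that $0<p_i(x)<1$.

\subsection{The One-Step Estimate}

\begin{lemma}\label{step}
Suppose $T\ge2\ln n$. For all $x$, and all $z$ with $|z_i|\le1/2$,
\[
\Psi(x+z)\le\Psi(x)+\langle p(x),z\rangle+\frac{\sqrt e}4\,\frac{d\,\Gamma}{\sqrt T}.
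\]
\end{lemma}
\begin{proof}
Write $p=p(x)$ and $\theta_i=\sqrt T\,\Phi^{-1}(p_i)$. The gradient of $G_x$ at
$p$ is $x-\theta$, so $\langle q-p,x-\theta\rangle\le0$ for all $q\in P$. Let
$F(y)=\max_{0\le q\le1}[qy+\sqrt T\,I(q)]$. Then
\[
F'(y)=\Phi(y/\sqrt T),\qquad F''(y)=\gamma(y/\sqrt T)/\sqrt T,\qquad
F'(\theta_i)=p_i .
\]
For $q\in P$,
\[
G_{x+z}(q)=\langle q,x-\theta\rangle+\sum_i\big[q_i(\theta_i+z_i)+\sqrt T\,I(q_i)\big]
\le\langle p,x-\theta\rangle+\sum_iF(\theta_i+z_i),
\]
with equality when $z=0$ and $q=p$. By Taylor's theorem,
\begin{equation}\label{taylor}
\Psi(x+z)-\Psi(x)-\langle p,z\rangle\le
\frac18\sum_i\max_{|y|\le1/2}F''(\theta_i+y).
\end{equation}
Put $b=\theta_i/\sqrt T$, so that $\gamma(b)=I(p_i)$, and let
$|\delta|\le1/(2\sqrt T)$. If $|b|\le\sqrt T$, then
$\gamma(b+\delta)\le\sqrt e\,\gamma(b)$. If $|b|>\sqrt T$, then
$\gamma(b+\delta)\le\gamma(\sqrt T-1/(2\sqrt T))\le\sqrt e\,\gamma(\sqrt T)$.
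So the right side of \eqref{taylor} is at most
\[
\frac{\sqrt e}{8\sqrt T}\Big(\sum_iI(p_i)+n\gamma(\sqrt T)\Big).
\]
The sum is at most $d\,\Gamma$. Since $T\ge2\ln n$, we also have
$n\gamma(\sqrt T)\le I(1/2)\le d\,\Gamma$ by \eqref{Gammalow}.
\end{proof}

The hypothesis of Theorem \ref{thm:upper} implies $T\ge2\ln n$. Set
$z_t=v_t-\frac12\vec1$ and $x_t=z_1+\dots+z_{t-1}$. Because the sets have equal
sizes, replacing $v_t$ by $z_t$ does not change \eqref{regret}. Also
$d\,\varphi\le\Psi$ and $\Psi(0)=d\,\Gamma\sqrt T$. Summing Lemma \ref{step}
over $t$, we find that the strategy $\alpha_t=p(x_t)/d$ has regret at most
\begin{equation}\label{exact}
\big(1+\sqrt e/4\big)\Gamma\sqrt T\le\tfrac32\,\Gamma\sqrt T .
\end{equation}

\subsection{Implementation with a Black Box}

It is enough to find $\tilde p_t\in P$ with
$G_{x_t}(\tilde p_t)\ge\Psi(x_t)-\varepsilon$, where $\varepsilon=1/(9nT)$.
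Indeed $D^2G_x\le-2\,\mathrm{Id}$, so such a point satisfies
$|\tilde p_t-p(x_t)|^2\le\varepsilon$. Playing $\tilde p_t/d$ then adds at most
\[
\frac Td\cdot\frac{\sqrt n}2\cdot\sqrt\varepsilon=\frac{\sqrt T}{6d}
\le\frac12\,\Gamma\sqrt T
\]
to \eqref{exact}, by \eqref{Gammalow}. The total is at most $2\Gamma\sqrt T$.

To find $\tilde p_t$, let $\kappa=\varepsilon/(2nT)$ and
$P'=(1-\kappa)P+\kappa\bar p$. The concave function $G_{x_t}$ varies by at most
$nT$ on $P$, so its maximum over $P'$ is at least $\Psi(x_t)-\varepsilon/2$. On
$P'$ every coordinate is at distance at least $\kappa/(2n)$ from $0$ and $1$.
By \eqref{Ibounds}, the Hessian of $G_{x_t}$ there has norm at most
$H=4n\sqrt T/\kappa$. One query maximizes a linear function over $P'$, and the
Euclidean diameter of $P'$ is at most $\sqrt n$. After $r$ steps, each using one
query and one gradient, the Frank--Wolfe method has error at most $2Hn/(r+2)$
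\cite[Theorem 1]{Jag}. So polynomially many steps give error $\varepsilon/2$.
This proves the upper bound and the algorithmic claims of
Theorem \ref{thm:upper}. The method produces $\tilde p_t$ as an explicit mixture
of sets, so the player can also play a single random set in each round.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Market's Strategy}\label{MK}

We now prove the lower bound in \eqref{formula}. Let $p$ attain the maximum in
\eqref{Gamma}, and let $\pi$ be a probability distribution on $\cS$ with mean
$p$. Put $\rho_i=\min\{p_i,1-p_i\}$. Call a set $s$ \emph{exceptional at $i$} if
$s_i=1$ and $p_i\le1/2$, or if $s_i=0$ and $p_i>1/2$. Under $\pi$ this has
probability $\rho_i$. Define
\[
k_\ell=2^{\ell-1},\qquad M_\ell=2^{2^\ell-1},\qquad
B_\ell=\{i:\ 1/M_{\ell+1}<\rho_i\le1/M_\ell\}.
\]
Then $M_0=1$, $M_1=2$ and $M_\ell=2^{k_\ell}M_{\ell-1}$. Let
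$\tau=\lfloor T/\Lambda\rfloor$. The assumption on $T$ gives $\tau\ge k_\Lambda$
and $\tau\ge T/(2\Lambda)$.

\subsection{A Tournament}

The market draws $M_\Lambda$ independent sets from $\pi$, the \emph{candidates},
and places them in a fixed bracket. It then plays phases
$\ell=\Lambda,\Lambda-1,\dots,1$, in this order, each lasting $\tau$ rounds. At
the start of phase $\ell$ there are $M_\ell$ surviving candidates, arranged in
$M_{\ell-1}$ groups of size $2^{k_\ell}$. Each position in the bracket has a
fresh independent coin, and there is one more independent coin, the
\emph{spare}. During the phase, the gains are set as follows.
\begin{itemize}
\item If $i\in B_\ell$ and exactly one survivor is exceptional at $i$, then
expert $i$ follows that survivor's coin when $p_i\le1/2$, and the negative of
that coin when $p_i>1/2$.
\item Every other expert follows the spare coin.
\end{itemize}
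At the end of the phase, the candidate with the largest coin sum in each group
survives. Ties are broken by position. In any rounds left after the last phase,
all experts follow the spare coin. Let $s^*$ be the final winner.

\subsection{The Regret It Forces}

Given the past, every expert has expected gain $1/2$. So the player's expected
total gain is $T/2$, whatever she does. With $X_i=\sum_t(v_{t,i}-\frac12)$, it
follows that
\begin{equation}\label{lowstart}
d\,V_T\ge\sum_i\EE[s_i^*X_i].
\end{equation}
Rounds in which expert $i$ follows the spare coin contribute nothing to
$\EE[s_i^*X_i]$, because that coin is independent of the candidates and of the
tournament.

Fix $\ell\le\Lambda$ and $i\in B_\ell$ with $p_i\le1/2$. A contribution arises
only in phase $\ell$, and only if $s^*$ is the unique survivor in that phase
that is exceptional at $i$. The tournament is decided by the coins alone.
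Conditionally on all coins, the survivors are therefore independent samples
from $\pi$, and this event has probability
$\rho_i(1-\rho_i)^{M_\ell-1}\ge\rho_i/e$. The coin sum of $s^*$ in phase $\ell$
is the maximum in its group. Which group this is depends only on later coins,
so the sum has mean $\mu(k_\ell,\tau)$. Hence
\begin{equation}\label{oneexpert}
\EE[s_i^*X_i]\ge\frac{\rho_i}{2e}\,\mu(k_\ell,\tau).
\end{equation}
If $p_i>1/2$, then $\EE X_i=0$ gives $\EE[s_i^*X_i]=\EE[(1-s_i^*)(-X_i)]$, and
the same argument proves \eqref{oneexpert}.

For $i\in B_\ell$ we have $\ln(1/\rho_i)\le4k_\ell\ln2$. So \eqref{Ibounds}
gives $I(p_i)\le\rho_i\sqrt{8k_\ell\ln2}$. Combining this with
\eqref{oneexpert} and Lemma \ref{walks}, we get
\[
\EE[s_i^*X_i]\ge\frac{\sqrt\tau}{16e\sqrt{\ln2}}\,I(p_i)\ge\frac{\sqrt\tau}{37}\,I(p_i).
\]
The experts outside $B_1\cup\dots\cup B_\Lambda$ contribute zero to
\eqref{lowstart}. They have $\rho_i\le1/M_{\Lambda+1}\le1/(32n^2)$. By
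\eqref{Ibounds} and \eqref{Gammalow}, the sum of $I(p_i)$ over these experts is
at most $1/\sqrt{32}<d\,\Gamma/2$. We conclude that
\[
V_T\ge\frac{\Gamma\sqrt\tau}{74}\ge\frac\Gamma{105}\sqrt{\frac T\Lambda}.
\]
This completes the proof of Theorem \ref{thm:upper}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{No Black-Box Player Does Better}\label{BB}

This section proves Theorem \ref{thm:lower}. We choose the gains and the family
together, at random. We then show that the player cannot learn future gains from
her queries, and that the family has a small value. Throughout, $n$ is
sufficiently large and $Q=2^{n^{1/7}}$.

\subsection{The Construction}\label{construct}

Let $m$ be the largest integer with $m4^m\le\frac14\log_2n$. Then
\begin{equation}\label{m}
\Lambda/3\le m\le\Lambda,\qquad \log_2n\le32\,m4^m .
\end{equation}
For $\ell=1,\dots,m$ put
\[
N_\ell=2^{4^\ell},\qquad q_\ell=N_\ell^{\,m},\qquad
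d_\ell=2^{m-\ell}\lceil\sqrt n\rceil,\qquad
d=\sum_\ell d_\ell,\qquad\beta_\ell=\frac{d_\ell}d .
\]
Thus $q_\ell\le n^{1/4}$, $d_\ell\ge\sqrt n$ and
$2^{-\ell}\le\beta_\ell\le2^{1-\ell}$. Since $\sum_\ell q_\ell d_\ell\le n$, we
can fix disjoint sets of experts $\Omega_\ell$ of size $q_\ell d_\ell$.

\medskip\noindent\textbf{Words.}
Give each expert in $\Omega_\ell$ a word of length $m$ over the alphabet
$\{1,\dots,N_\ell\}$. The assignment is uniformly random, subject to each of the
$q_\ell$ words being used exactly $d_\ell$ times. It is independent for
different $\ell$.

\medskip\noindent\textbf{Gains.}
There are $m$ phases of $\tau=\lfloor T/m\rfloor$ rounds each. Note that
$\tau\ge4^m$ and $\tau\ge T/(2m)$. In phase $j$ there is a fresh independent
coin for each level $\ell$ and each letter of its alphabet. An expert in
$\Omega_\ell$ follows the coin of the $j$th letter of its word. Experts outside
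$\bigcup_\ell\Omega_\ell$ follow an independent spare coin, as do all experts
after the last phase. Let $a^*_{j,\ell}$ be the letter of level $\ell$ whose
coin has the largest sum in phase $j$, taking the smallest letter in a tie.

\medskip\noindent\textbf{Cells.}
For a letter $a$, the \emph{cell} $A(j,\ell,a)$ consists of the experts in
$\Omega_\ell$ whose words begin with
\[
a^*_{1,\ell},\ \dots,\ a^*_{j-1,\ell},\ a .
\]
It has $d_\ell N_\ell^{m-j}$ elements.

\medskip\noindent\textbf{Sets.}
Let $\mathbf a=(a_1,\dots,a_m)$ be a choice of one letter for each level. There
are $\prod_\ell N_\ell\le n$ such choices. Choose a uniformly random subset of
$A(j,\ell,a_\ell)$ of size $d_\ell$, independently for each $\ell$, and take the
union. Call the law of this union $\nu_{j,\mathbf a}$. Put
$L=2^{\lceil3n^{1/7}\rceil}$. \emph{Stage $j$} consists of $L^{m-j+1}$ samples
from $\nu_{j,\mathbf a}$ for every $\mathbf a$. Given the words and the coins,
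all samples are independent. The family $\cS$ consists of the samples of stages
$1,\dots,m$. They all have size $d$. The total number $R$ of samples satisfies
\begin{equation}\label{R}
R\le2nL^m,\qquad\ln(2R)\le Cm\,n^{1/7}.
\end{equation}

Write $\mathbf a_j^*=(a^*_{j,1},\dots,a^*_{j,m})$. The cells of stage $m$ have
exactly $d_\ell$ elements. So $\cS$ contains the set
$s^*=\bigcup_\ell A(m,\ell,a^*_{m,\ell})$, whose experts follow a winning coin
in every phase. By Lemma \ref{walks},
\begin{equation}\label{winner}
\EE\,\avg_{s^*}\Big(\sum_tv_t\Big)-\frac T2
=\frac m2\sum_{\ell=1}^m\beta_\ell\,\mu(4^\ell,\tau)
\ge\frac{m^2}2\sqrt{\frac\tau8}\ge\frac18\,m^{3/2}\sqrt T .
\end{equation}

\subsection{Later Stages Are Invisible}

The later stages contain information about future gains. We compare the real
game with a \emph{simulated} one that has the same gains, the same payoff, and
the same randomness for the player. In the simulated game, a query made just
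before a round of phase $j$ is answered using stages $1,\dots,j$ only. Queries
after the last phase use all stages. We may assume that the player chooses a
point of $\Delta$, and makes at most $Q$ queries, whatever answers she receives.

Stages $1,\dots,j$ do not depend on the coins of phases $j,\dots,m$. So in the
simulated game, each $\alpha_t$ is independent of the signs tossed in round $t$,
given the words. The player's expected total gain is therefore $T/2$. By
\eqref{winner}, her expected regret in the simulated game is at least
$\frac18m^{3/2}\sqrt T$.

\begin{lemma}\label{hide}
The real and the simulated game differ with probability at most $1/(2Q)$.
\end{lemma}
\begin{proof}
Call a subset of $\{0,1\}^n$ a \emph{halfspace} if it has the form
$\{s:\langle s,y\rangle>b\}$. There are at most
$2\sum_{i=0}^n\binom{2^n-1}i\le2^{n^2+1}$ halfspaces \cite{Cov}. Put
$\delta_j=2n^2/L^{m-j+1}$. Say that stage $j$ is a \emph{net} if, for every
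$\mathbf a$, each halfspace $H$ with $\nu_{j,\mathbf a}(H)\ge\delta_j$ contains
a sample of stage $j$. By a union bound, this fails with probability at most
$n\,2^{n^2+1}e^{-2n^2}\le e^{-n^2}$.

Fix $j<m$. Let $\cG_j$ be the $\sigma$-field generated by the player's
randomness, all the coins, the first $j$ letters of all words, and stages
$1,\dots,j$. The simulated game up to the end of phase $j$ is determined by
$\cG_j$, and so is the event that stage $j$ is a net. Given $\cG_j$, the law of
the remaining letters is invariant under permutations of each cell
$A(j,\ell,a^*_{j,\ell})$, and different levels are independent. A sample of a
later stage meets $\Omega_\ell$ in a subset of this cell of size $d_\ell$. Its
conditional law given $\cG_j$ is therefore exactly $\nu_{j,\mathbf a_j^*}$.

Consider a query $y$ in phase $j$ of the simulated game. Rank the points of
$\{0,1\}^n$ by $\langle s,y\rangle$, breaking ties lexicographically. This is
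the ranking by $\langle s,y'\rangle$, where
$y'=y+(\epsilon,\epsilon^2,\dots,\epsilon^n)$ and $\epsilon>0$ is small enough.
So the points ranked above the simulated answer form a halfspace $H$, which is
determined by $\cG_j$ and contains no sample of stage $j$. If stage $j$ is a
net, then $\nu_{j,\mathbf a^*_j}(H)<\delta_j$. The real answer to $y$ differs
from the simulated one only if a later sample lies in $H$. There are at most
$2nL^{m-j}$ later samples, so this has conditional probability at most
\[
2nL^{m-j}\delta_j=4n^3/L .
\]
If no query of the simulated game has a different real answer, the two games
coincide. Summing over phases and queries, they differ with probability at most
$me^{-n^2}+4mn^3Q/L$. Since $L\ge Q^3$, this is at most $1/(2Q)$.
\end{proof}

\subsection{Martingales with Few Large Increments}

To bound the value we need a maximal inequality for martingales in which few
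coordinates make a large step in any round. The set of these coordinates may
change from round to round.

\begin{lemma}\label{sparse}
Let $b_0\ge b_1\ge\dots\ge b_h>b_{h+1}=0$, and let $M_0,\dots,M_h\ge1$. Let
$z_1,\dots,z_T$ be a martingale difference sequence in $[-b_0,b_0]^R$. Suppose
that for every $t$ and every $0\le k\le h$, at most $M_k$ coordinates of $z_t$
exceed $b_{k+1}$ in absolute value. With $E_k=\ln(1+2^{k+1}M_k)$,
\[
\EE\max_{r\le R}\sum_{t=1}^Tz_{t,r}\le
\sum_{k=0}^hb_kE_k+\Big(8T\sum_{k=0}^hb_k^2E_k\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $r^*$ be the first maximizing index, and let $\pi_t$ be its conditional law
after round $t$. Then $\pi_t$ is a martingale and $\pi_T$ is a point mass. Since
$\EE\langle\pi_{t-1},z_t\rangle=0$,
\begin{equation}\label{post}
\EE\max_r\sum_tz_{t,r}=\sum_t\EE\langle\pi_t,z_t\rangle
=\sum_t\EE\langle\pi_t-\pi_{t-1},z_t\rangle .
\end{equation}
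For $\theta>0$, the function $f_\theta(p)=(p+\theta)\ln(1+p/\theta)-p$ is convex
and nonnegative on $[0,1]$. It satisfies $f_\theta(0)=0$ and
$f_\theta(1)\le\ln(1+1/\theta)$. Its Bregman divergence is
\[
D_\theta(q,p)=(q+\theta)\ln\frac{q+\theta}{p+\theta}-(q-p)\ge0 .
\]
The martingale property makes the following sum telescope:
\begin{equation}\label{tele}
\sum_t\sum_r\EE\,D_\theta(\pi_{t,r},\pi_{t-1,r})
=\EE\sum_r\big[f_\theta(\pi_{T,r})-f_\theta(\pi_{0,r})\big]\le\ln(1+1/\theta).
\end{equation}
For $|u|\le1$, Fenchel's inequality gives
\begin{equation}\label{fenchel}
(q-p)u\le D_\theta(q,p)+(p+\theta)(e^u-1-u)\le D_\theta(q,p)+(p+\theta)u^2 .
\end{equation}

Fix $\lambda>0$, and put $\theta_k=2^{-k-1}/M_k$ and $c_k=b_k+\lambda b_k^2$.
If $b_{k+1}<|z_{t,r}|\le b_k$, then \eqref{fenchel} with $u=z_{t,r}/c_k$ yields
\[
(\pi_{t,r}-\pi_{t-1,r})z_{t,r}\le
c_kD_{\theta_k}(\pi_{t,r},\pi_{t-1,r})+\frac{\pi_{t-1,r}+\theta_k}\lambda .
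\]
For each $t$, at most $M_k$ indices $r$ belong to class $k$. So the last terms
add up to at most $(1+\sum_kM_k\theta_k)/\lambda\le2/\lambda$. By
\eqref{post} and \eqref{tele}, the expected maximum is at most
$\sum_kc_kE_k+2T/\lambda$. Optimizing over $\lambda$ proves the lemma.
\end{proof}

\subsection{The Value Is Small}

Number the samples $s^1,\dots,s^R$. If $s^r$ was drawn from $\nu_{j,\mathbf a}$,
write $A_{r,\ell}=A(j,\ell,a_\ell)$. Define the linear functions
\[
z_{r,\ell}(y)=\avg_{s^r\cap\Omega_\ell}y-\avg_{A_{r,\ell}}y,\qquad
z_r(y)=\sum_\ell\beta_\ell\,z_{r,\ell}(y).
\]
Then
\begin{equation}\label{split}
\avg_{s^r}y=\sum_\ell\beta_\ell\avg_{A_{r,\ell}}y+z_r(y).
\end{equation}
Let $\cE$ be the following event: for every $\ell$, every
$b\in\{2^{-1},\dots,2^{-m},n^{-1/6}\}$ and every $y\in[-1,1]^n$, at most
$8q_\ell/b^2$ indices $r$ have $|z_{r,\ell}(y)|>b$.

\begin{lemma}\label{good}
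$\PP(\cE^c)\le1/Q$.
\end{lemma}
\begin{proof}
Condition on the words and the coins. Fix $\ell$ and $b$, and let
$h=\lfloor8q_\ell/b^2\rfloor+1$. If the property fails, there are distinct
indices $r_1,\dots,r_h$ and signs $\epsilon_1,\dots,\epsilon_h$ such that the
linear function $\sum_i\epsilon_iz_{r_i,\ell}(y)$ exceeds $hb$ somewhere on the
cube. It depends only on the coordinates in $\Omega_\ell$, so it exceeds $hb$ at
some $y\in\{-1,1\}^{\Omega_\ell}$. For fixed indices, signs and $y$,
independence and \eqref{hoeff} bound the probability of this by
$\exp(-hb^2d_\ell/2)$. By \eqref{R}, we have
$b^2d_\ell\ge n^{1/6}\ge4\ln(2R)$. So the failure probability is at most
\[
2^{q_\ell d_\ell}(2R)^h\exp(-hb^2d_\ell/2)
\le\exp\big(q_\ell d_\ell-hb^2d_\ell/4\big)\le e^{-q_\ell d_\ell}\le e^{-\sqrt n}.
\]
There are $m(m+1)$ pairs $(\ell,b)$.
\end{proof}

\begin{lemma}\label{value}
On the event $\cE$, the family $\cS$ has $V_T\le Cm\sqrt T$.
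\end{lemma}
\begin{proof}
Fix a realization in $\cE$. Let $Y_t$ be given by Lemma \ref{mart}, and put
$X=\sum_tY_t$. By \eqref{split},
\begin{equation}\label{twoterms}
V_T\le\sum_\ell\beta_\ell\,\EE\max_r\avg_{A_{r,\ell}}X+\EE\max_rz_r(X).
\end{equation}
Level $\ell$ has only $mN_\ell$ cells. By \eqref{maximal}, the first term is at
most
\[
\sum_\ell2^{1-\ell}\sqrt{2T(\ln m+4^\ell\ln2)}\le Cm\sqrt T .
\]

For the second term, apply Lemma \ref{sparse} to $z_{t,r}=z_r(Y_t)$, with
\[
h=m+1,\qquad b_k=5\cdot2^{-k}\quad(0\le k\le m),\qquad b_{m+1}=n^{-1/6}.
\]
For $y\in[-1,1]^n$ we have $|z_{r,\ell}(y)|\le2$, and hence $|z_r(y)|\le b_0$.
Let $1\le k\le m$. The levels $\ell>k$ contribute at most $4\cdot2^{-k}$ to
$|z_r(y)|$. So $|z_r(y)|>b_k$ implies $|z_{r,\ell}(y)|>2^{-k}$ for some
$\ell\le k$. On $\cE$ we may therefore take $M_{k-1}=8k4^kq_k$. Similarly,
$|z_r(y)|>n^{-1/6}$ implies $|z_{r,\ell}(y)|>n^{-1/6}$ for some $\ell$. This
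holds for at most $8mq_mn^{1/3}\le n$ indices, so we may take $M_m=n$. Finally,
take $M_{m+1}=R$. Using \eqref{m} and \eqref{R}, we obtain
\[
E_k\le Cm4^k\quad(0\le k\le m),\qquad E_{m+1}\le Cm\,n^{1/7}.
\]
Since $T\ge4^m$, it follows that
\[
\sum_kb_k^2E_k\le Cm^2,\qquad\sum_kb_kE_k\le Cm2^m\le Cm\sqrt T .
\]
So the second term in \eqref{twoterms} is also at most $Cm\sqrt T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The regret always lies in $[-T,T]$, and $T\le Q$. The simulated game has
expected regret at least $\frac18m^{3/2}\sqrt T$. By Lemmas \ref{hide} and
\ref{good}, the regret in the real game satisfies
\[
\EE[\text{regret}\cdot\mathbf 1_{\cE}]\ge
\frac18m^{3/2}\sqrt T-\frac{2T}{2Q}-\frac TQ\ge\frac1{16}m^{3/2}\sqrt T .
\]
Hence there is a realization of the family and the gains, lying in $\cE$, for
which the player's expected regret is at least $\frac1{16}m^{3/2}\sqrt T$. For
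this family $V_T\le Cm\sqrt T$, by Lemma \ref{value}. Since
$\Lambda/3\le m\le\Lambda$, the theorem follows. \qed

\medskip
Applying Theorem \ref{thm:lower} with $T=n$ to the player of
Theorem \ref{thm:upper} gives a family with $\Gamma\ge c\Lambda^{3/2}$ and
$V_T\le C\Lambda\sqrt T$. So the factor $\sqrt\Lambda$ in \eqref{formula} cannot
be reduced either.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{General Convex Payoffs Are Different}\label{GC}

In Section \ref{BB} the decoys had to be sets, and they added to the value of
the game. With arbitrary mixtures, a small perturbation of one point can do the
same work at almost no cost. This leads to Theorem \ref{thm:general}.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $J=\lfloor\frac12\log_2n\rfloor$ and $B=\lfloor\sqrt n\rfloor$. We use the
words, gains and cells of Subsection \ref{construct}, with a single level, two
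letters and $J$ phases. Thus $2^JB\le n$ experts receive random words of length
$J$, each word being used $B$ times. Each phase has $\tau=\lfloor T/J\rfloor$
rounds. The winning letter of phase $j$ is $a_j^*$, and the cells are $A(j,a)$
for $a\in\{1,2\}$.

Let $u_A$ be the uniform distribution on $A$, and let $u$ be the uniform
distribution on all experts. Put $\delta=J^{-2}$ and $\delta_j=(J-j+1)\delta$.
Stage $j$ consists of the points
\begin{equation}\label{points}
\Big(1-\frac1n\Big)u+\frac1n\Big[u_{A(j,a)}+\delta_j(e_i-e_{i'})\Big],
\qquad a\in\{1,2\},\quad1\le i,i'\le n .
\end{equation}
Let $K$ be the union of the $J$ stages. Since $\delta_j\le1/J\le1/2$, we have
$K\subset\Delta$, and the $\ell^1$ diameter of $K$ lies between $2/n$ and $4/n$.

We first bound the value. Take $X=\sum_tY_t$ as in Lemma \ref{mart}. Then
$\EE\langle u,X\rangle=0$, and there are $2J$ cells. So \eqref{maximal} gives,
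for every realization of $K$,
\[
V_T\le\frac1n\Big[\sqrt{2T\ln(2J)}+\frac2J\sqrt{2T\ln n}\Big]
\le\frac Cn\sqrt{T\ln\ln n}.
\]

Now define the simulated game as before, answering queries in phase $j$ from
stages $1,\dots,j$. In that game the player's expected total gain is $T/2$.
Compare her with the point \eqref{points} that has $j=J$, $a=a_J^*$ and $i=i'$.
By Lemma \ref{walks}, her expected regret is at least
\[
\frac J{2n}\,\mu(1,\tau)\ge\frac{\sqrt{JT}}{8n}.
\]

It remains to compare the two games. A constant query has the same answer as
the query $e_1$, so consider a nonconstant query $y$ in phase $j$. The first
term in \eqref{points} is common to all points. The best value of the bracket
for a given stage $r$ and letter $a$ is
\[
\avg_{A(r,a)}y+\delta_r\osc y .
\]
For $r>j$ we have $\delta_r\le\delta_j-\delta$. So a later stage can contain a
maximizer only if, for some $r>j$ and some $a$,
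\begin{equation}\label{beat}
\avg_{A(r,a)}y-\avg_{A(j,a_j^*)}y\ge\delta\osc y .
\end{equation}
Condition on the player's randomness, the coins and the first $j$ letters of all
words. These determine $y$. The cell $A(r,a)$ is then a uniformly random subset
of $A(j,a_j^*)$, of a fixed size that is at least $B$. By \eqref{hoeff}, the
event \eqref{beat} has probability at most $e^{-2\delta^2B}$. Summing over
phases, queries and later cells, the two games differ with probability at most
\[
2J^2\,2^{n^{1/7}}e^{-2B/J^4}\le\frac1{n^2T}.
\]
So the expected regret in the real game is at least
$\sqrt{JT}/(8n)-2/n^2\ge\sqrt{JT}/(16n)$. Some realization of $K$ and of the
gains attains this bound.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
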